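# The Value of Unequal Probabilities in Efficiently Computable Sparse Commitments

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse commitment may put arbitrary probabilities on its few actions, whereas a uniform one draws evenly from a short list. Given unlimited computation, the first kind can be far more economical. We ask how much of this advantage remains for a player who must compute in polynomial time. We answer this for zero-sum games given by an explicit nonnegative matrix with $m$ opponent actions.

Suppose the entries are gains, and fix $\theta\in(0,1)$. In the worst case and to leading order, securing $\theta$ times the optimal $k$-sparse value takes $k\ln m/(1-\theta+\theta\ln\theta)$ actions with arbitrary probabilities, and a list of length $k\ln m/(1-\sqrt\theta)^2$ with uniform ones. A greedy algorithm attains both bounds, and neither constant can be improved unless P = NP. Unequal probabilities thus save a factor less than 2, which tends to 2 as $\theta\to1$. If the entries are losses and $\theta>1$ is fixed, the first formula is the threshold for both kinds of strategy. We also treat loss games in which no extra actions are allowed, and gain games in which one ordering of the actions must serve every $k$.

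## 1 Introduction

A defender who trains staff for every patrol route, or builds a site for every air defense battery, can randomize over only a few actions. Two models of this restriction have been proposed. McCarthy et al. (2018) require the defender to draw uniformly from a short list, and show that optimizing under such support restrictions is NP-hard. Afiouni, Černý, Ling and Kroer (2025) allow arbitrary probabilities on $k$ actions. They show that these *$k$-sparse commitments* can be much better than uniform ones, and compute them by mixed integer programming. They also show that optimal supports can be disjoint and that the value is not submodular, which casts doubt on greedy and incremental methods.

That comparison is between two optima that are both hard to find. In this paper we compare what can be found efficiently. We take the optimal $k$-sparse value as a benchmark and ask how many actions a polynomial-time algorithm needs to come within a factor $\theta$ of it, with and without unequal probabilities. For zero-sum games with explicit nonnegative payoffs, we determine both answers, including the leading constants.

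Small near-optimal strategies go back to Althöfer (1994) and Lipton and Young (1994). Young (1995) constructs them greedily. With $h(\theta)=1-\theta+\theta\ln\theta$, his algorithm comes within a factor $\theta$ of the game value using about $\rho\ln m/h(\theta)$ actions, where the *width* $\rho$ is the largest entry divided by the value. Klein and Young (2015) show that this order of support is necessary on random instances. These results do not settle our question. The width can be arbitrarily large even for $k=2$, and our benchmark has small support by definition, so a lower bound for sparse strategies must be computational.

The closest algorithmic work is by Bhaskara, Suresh and Zadimoghaddam (2015). They compete with a $k$-sparse solution of a nonnegative linear system by greedily choosing a coordinate and a step size, and obtain $\ell_1$ error $\epsilon$ with $O(k/\epsilon^3)$ coordinates. Kolliopoulos and Young (2005) give $O(\log m/\epsilon^2)$ bicriteria bounds for covering integer programs with packing constraints. The closest hardness result is the $\ln m$ threshold for Set Cover (Lund and Yannakakis 1994; Feige 1998; Moshkovitz 2015; Dinur and Steurer 2014), which corresponds to asking for any positive payoff. We use Young's potential method and the architecture of the Set Cover reductions.

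Our contributions are as follows, with all lower bounds assuming P ≠ NP. First, we prove that for each fixed $\theta\ne1$, efficient algorithms need about $k\ln m/h(\theta)$ actions in the worst case, however they choose probabilities. Second, we prove the larger bound $k\ln m/(1-\sqrt\theta)^2$ for uniform strategies when payoffs are gains. Third, we attain these bounds with one greedy algorithm that has no dependence on the width. Finally, we give two extensions. For losses with no extra actions, the optimal approximation ratio is $(1+o(1))\ln m/\ln\ln m$. For gains and large $m$, a single ordering serves all budgets at an extra factor arbitrarily close to $e$, and this factor is optimal as $\theta\to0$.

## 2 Preliminaries

A game is an explicitly given matrix $A\in\mathbb Q_{\ge0}^{n\times m}$. Player 1 picks a row and Player 2 picks a column. A mixed strategy $x\in\Delta^n$ is *$k$-sparse* if it has at most $k$ nonzero entries. It is *$K$-uniform* if all its entries are multiples of $1/K$, in which case it is also $K$-sparse.

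**Gain games and loss games.** In a *gain game*, Player 1 receives $A_{ij}$, for instance a probability of capture. A strategy $x$ *guarantees* $v$ if $(x^TA)_j\ge v$ for every $j$. In a *loss game*, Player 1 pays $A_{ij}$, for instance expected damage, and $x$ guarantees $v$ if $(x^TA)_j\le v$ for every $j$. In both cases $v_k^*$ is the best value that a $k$-sparse strategy guarantees, so $v_n^*$ is the value of the game.

**Approximate commitments.** We seek a strategy that guarantees $\theta v_k^*$. Throughout, $\theta$ is rational, with $0<\theta<1$ in gain games and $\theta>1$ in loss games. Define

$$
h(\theta)=1-\theta+\theta\ln\theta,\qquad
\bar h(\theta)=\begin{cases}(1-\sqrt\theta)^2,&\theta<1,\\ h(\theta),&\theta>1.\end{cases}
$$

**Remark.** Subtracting the entries from a constant turns a gain game into a loss game. This preserves optimal strategies but not multiplicative guarantees, which is why the two cases can have different answers.

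## 3 The Limits of Efficient Sparsification

All proofs are in the Appendix. We begin with an elementary comparison that ignores computation, in the spirit of Proposition 4 of Afiouni et al.

**Proposition 1.** *If $K\ge k/|1-\theta|$, some $K$-uniform strategy guarantees $\theta v_k^*$. For every $\theta$ and $k\ge2$, there is a game in which this requires $K\ge(k-1)/|1-\theta|$.*

Unequal probabilities therefore save a factor of about $1/|1-\theta|$, which is unbounded as $\theta\to1$. To obtain this saving, however, the player must find the right $k$ actions. An efficient algorithm has to use many more.

**Theorem 1 (sparse strategies).** *Fix $\theta\neq1$ and $\delta\in(0,1)$. Given $k$ and a game with entries in $\{0,1\}$, it is NP-hard to distinguish the following cases:*

1. *$v_k^*=v_n^*=1/k$;*
2. *no strategy with support at most $(1-\delta)k\ln m/h(\theta)$ guarantees $\theta/k$.*

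The function $h$ is the exponent in the Chernoff bound for independent sampling. One might expect to beat that bound by re-optimizing the probabilities of the sampled actions. Theorem 1 rules this out in the worst case, along with every other polynomial-time method.

In gain games, uniform strategies face a second obstacle. Some actions may be necessary and yet deserve almost no probability. Each of them still takes up a whole place in the list.

**Theorem 2 (uniform strategies).** *Fix $\theta,\delta\in(0,1)$. There is an integer $M$ such that, given $k$, a number $v_0$ and a gain game with entries in $\{0,1,M\}$, it is NP-hard to distinguish the following cases:*

1. *$v_k^*\ge v_0$;*
2. *no $K$-uniform strategy with $K\le(1-\delta)k\ln m/(1-\sqrt\theta)^2$ guarantees $\theta v_0$.*

The hard games have many *strong* actions, which account for most of the optimal support, and a few *weak* actions, which carry most of its probability. The opponent chooses the proportion in which to face the two types. Three payoff values are necessary. In a $0/1$ gain game with $v_k^*>0$ the width is at most $k$, so Young's algorithm already finds a uniform strategy with about $k\ln m/h(\theta)$ actions.

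**Remark.** Afiouni et al. report utility relative to the best pure strategy rather than to zero. On that scale, no positive guarantee is possible with $O(k\log m)$ actions unless P = NP. To see this, add a row with constant payoff $\theta/k$ to the gain game of Theorem 1. In case 1, a $k$-sparse equilibrium strategy beats every pure strategy. In case 2, no strategy of the stated support beats the new row. Now take $\theta$ close to 1.

## 4 Finding Near-Optimal Sparse Commitments

The basic integer program of Afiouni et al. has support indicators $z_i\ge x_i$ with $\sum_i z_i\le k$. Its linear relaxation ignores $k$, since $z=x$ is always feasible. We instead let $z_i$ bound the share $y_{ij}$ of column $j$'s payoff that is attributed to action $i$, a truncation familiar from covering programs. For gain games we solve

$$
\begin{aligned}
W=\min_{w,z,y\ge0}\ &\textstyle\sum_i w_i\\
\text{s.t. }\ &\textstyle\sum_i z_i=k,\qquad y_{ij}\le z_i,\\
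&\textstyle y_{ij}\le A_{ij}w_i,\qquad \sum_i y_{ij}\ge1\qquad\text{for all } i,j.
\end{aligned}\tag{R}
$$

For loss games we maximize, and reverse the two inequalities on the last line. Apart from trivial cases, $1/W$ is at least as good for Player 1 as $v_k^*$.

Given a parameter $\lambda$ and step sizes $c_i\ge0$, define

$$
\Phi(X)=\ln\sum_{j}\exp\Big(\lambda\sum_i X_i\,(A_{ij}-\theta/W)\Big).
$$

The *greedy method* starts from $X=0$. In each of $K$ rounds it increases one coordinate $X_i$ by $c_i$, choosing $i$ to minimize $\Phi$. It returns $X/\|X\|_1$. We use three settings.

**(i) Sparse strategies.** Take $\lambda=\ln\theta$ and $c_i=w_i/z_i$, with $c_i=0$ if $z_i=0$.

**(ii) Uniform strategies in gain games.** Take $\lambda=-(W/k)(\theta^{-1/2}-1)$ and $c_i=1$.

**(iii) Uniform strategies in loss games.** Take $\lambda=(W/k)\ln\theta$ and $c_i=1$.

**Theorem 3.** *In deterministic time polynomial in the input size and the integer $K$, one can find a strategy that guarantees $\theta v_k^*$ and is*

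- *$K$-sparse, whenever $K\ge k\ln(m+1)/h(\theta)$;*
- *$K$-uniform, whenever $K\ge k\ln(m+1)/\bar h(\theta)$.*

### Extension to strict budgets

Suppose that no extra actions are allowed. In gain games, even deciding whether $v_k^*>0$ is Set Cover. Loss games do admit an approximation.

**Theorem 4.** *In loss games, a $k$-uniform strategy with loss at most $(1+o(1))\frac{\ln m}{\ln\ln m}\,v_k^*$ can be found in polynomial time, where $o(1)\to0$ as $m\to\infty$. For every fixed $\delta\in(0,1)$, it is NP-hard to find a $k$-sparse strategy with loss at most $(1-\delta)\frac{\ln m}{\ln\ln m}\,v_k^*$, even with entries in $\{0,1\}$ and $m$ large.*

The same order of growth is known for congestion in directed routing, under a stronger complexity assumption (Chuzhoy et al. 2007).

### Extension to incremental strategy generation

A player who acquires actions over time needs one ordering that is good for every budget. Disjoint optimal supports do not prevent this.

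**Theorem 5.** *Fix $\theta\in(0,1)$ and $\delta>0$, and consider gain games with $m$ sufficiently large.*

*(a) One can order the actions in polynomial time so that, for every $k$, the first $(e+\delta)k\ln m/h(\theta)$ actions support a strategy guaranteeing $\theta v_k^*$.*

*(b) Unless P = NP, no polynomial-time algorithm does this with prefixes of length $\rho k\ln m$ for a constant $\rho<e$.*

Since $h(\theta)\to1$ as $\theta\to0$, no constant smaller than $e$ works in (a) for all $\theta$. The constant arises as it does in randomized online bidding (Chrobak et al. 2008), although our ordering is deterministic.

## 5 Comparison of Sparse and Uniform Strategies

The table gives the worst-case size needed to guarantee $\theta v_k^*$ for fixed $\theta$. The last two rows hold to leading order and assume P ≠ NP.

| | Sparse | Uniform |
|---|---|---|
| Unlimited computation | $k$ suffices | about $k/\lvert1-\theta\rvert$ |
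| Polynomial time, gains | $k\ln m/h(\theta)$ | $k\ln m/(1-\sqrt\theta)^2$ |
| Polynomial time, losses | $k\ln m/h(\theta)$ | $k\ln m/h(\theta)$ |

For gains, write $s=\sqrt\theta$, so that $h(\theta)=(1-s)^2+2s\,h(s)$. Since $h''(t)=1/t$, Taylor's theorem places $h(s)$ strictly between $(1-s)^2/2$ and $(1-s)^2/(2s)$. Hence

$$
1+\sqrt\theta<\frac{h(\theta)}{(1-\sqrt\theta)^2}<2 .
$$

At $\theta=1/2$ the two coefficients of $k\ln m$ are about 6.5 and 11.7. At $\theta=0.9$ they are about 193 and 380. These are worst-case constants, and particular games may need far fewer actions.

## 6 Conclusion

For explicit zero-sum games with nonnegative payoffs, and assuming P ≠ NP, we have determined the support an efficient algorithm needs to compete with the best $k$-sparse commitment. Unequal probabilities lower this threshold by a factor between 1 and 2 for gains, and leave it unchanged for losses. Open problems include the exact cost of a single ordering at each fixed $\theta$, and the thresholds under several simultaneous structured sparsity constraints.

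## Appendix

### Proof of Proposition 1

Let $x$ be an optimal $k$-sparse strategy. For gains, $\sum_i\lceil\theta Kx_i\rceil\le\theta K+k\le K$, so some $K$-uniform $q$ satisfies $q\ge\theta x$. For losses, $\sum_i\lfloor\theta Kx_i\rfloor\ge\theta K-k\ge K$, so some $K$-uniform $q$ satisfies $q\le\theta x$. Since $A\ge0$, the strategy $q$ guarantees $\theta v_k^*$.

For the lower bound, take $x\in\Delta^k$ with $x_2=\dots=x_k>0$ and $A=\operatorname{diag}(1/x_i)$, so that $v_k^*=1$. For gains, every action must be used, which forces $1-(k-1)/K\ge\theta x_1$. Let $x_1\uparrow1$. For losses with $x_1<1/\theta$, some other action must be used, which forces $1/K\le\theta(1-x_1)/(k-1)$. Let $x_1\uparrow1/\theta$. Since $K$ is an integer, the claimed bound holds once $x_1$ is close enough to its limit. ∎

### Tools for the hardness proofs

A Label Cover instance is a bipartite multigraph $(U,V,E)$ with an alphabet $\Sigma$ and maps $\pi_e:\Sigma\to\Sigma$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use the following case of Corollary 1.4 of Dinur and Steurer (2014).

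> For instances of size $N$ with $|E|,|\Sigma|\le N$, it is NP-hard to distinguish YES instances, in which some labeling satisfies every edge, from NO instances, in which every labeling satisfies at most a fraction $\eta=(\ln N)^{-10}$ of the edges.

Edge weights and partial maps, if present, can be removed by taking polynomially many parallel copies of edges and sending undefined labels to a new symbol private to each copy. This adds only $O(1/N)$ to the satisfiable fraction. Below, $N$ is sufficiently large in terms of all constants.

**Lemma 1.** *Given an instance and an integer $2\le D\le N$, one can construct in polynomial time a set of $k_0$ sites, split into $D$ classes of equal size, and a distribution on at most $N^3$ tests. A test $\tau$ specifies one site and one map $\pi_d:\Sigma\to\Sigma$ for each class $d$. In a random test, each of these sites is uniform in its class.*

*Call a pair (site, label $a$) a move. It is incident to $\tau$ if its site occurs in $\tau$, and its symbol is then $\pi_d(a)$, where $d$ is its class. Given a set $S$ of moves, let $s(\tau)$ count those incident to $\tau$. Call $\tau$ clean if no two of them have the same symbol and different classes.*

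*(a) In a YES instance, one can choose one move per site so that, in every test, the $D$ incident moves have the same symbol.*

*(b) In a NO instance, for every $S$ and $b\ge1$,*
$$\Pr[s(\tau)\le b\text{ and }\tau\text{ is not clean}]\le D^3b^2\eta .$$

*Proof.* The sites of class $d$ are the triples $(u,\ell,d)$ with $u\in U$ and $\ell\in[\deg u]$. To draw a test, pick $v\in V$ with probability $\deg(v)/|E|$ and index its edges by $\mathbb Z_{\deg v}$. Pick $\alpha,\beta\in\mathbb Z_{\deg v}$ and $\xi\in(0,1]$ uniformly and independently. Let $e_d=(u_d,v)$ be the edge with index $\alpha+d\beta$. Class $d$ receives the site $(u_d,\lceil\xi\deg u_d\rceil,d)$ and the map $\pi_{e_d}$.

Each $e_d$ is uniform in $E$, so the sites are uniform. The test depends on $\xi$ only through which of at most $|E|$ intervals contains it, so there are at most $N^3$ tests. A satisfying labeling gives (a).

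For (b), fix $\xi$ and classes $d\ne d'$. Then $S$ gives every $u\in U$ two lists of labels, $S_u$ and $S'_u$. Replace lists longer than $b$ by the empty list. For $v$ drawn as above and independent uniform edges $e=(u,v)$ and $e'=(u',v)$, let $p$ be the probability that $\pi_e(S_u)$ meets $\pi_{e'}(S'_{u'})$.

Label each $u$ by a random member of $S_u$. Independently, label each $v$ by choosing a random edge $e'=(u',v)$ and projecting a random member of $S'_{u'}$. Use arbitrary labels for empty lists. In expectation this satisfies at least a fraction $p/b^2$ of the edges, so $p\le b^2\eta$.

Given $v$, the pair $(e_d,e_{d'})$ takes each value with probability at most $D/\deg(v)^2$, because a congruence $(d-d')\beta\equiv t$ has at most $D$ solutions. The projected lists of classes $d$ and $d'$ therefore meet with probability at most $Db^2\eta$. Sum over pairs of classes. ∎

We will repeatedly use that each move is incident to a random test with probability $D/k_0$.

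A *pattern* with $Q$ colors is a matrix $P\in\mathbb R_{\ge0}^{\Sigma\times[Q]}$, and $|P|$ is the sum of its entries. The *score* of a coloring $g:\Sigma\to[Q]$ is $P(g)=\sum_\sigma P(\sigma,g(\sigma))$.

**Lemma 2.** *Fix $Q$, $C$ and $\epsilon>0$. Given an integer $L\ge1$, one can construct in time $N^{O(1)}e^{O(L)}$ a family $\mathcal G$ of $O(N^2Le^L)$ colorings, including the constant ones, such that the following holds for every $t$ and every pattern $P$ with at most $CL$ nonzero rows. If a uniformly random coloring has score at most $t$ (resp. at least $t$) with probability at least $e^{-L}$, then some $g\in\mathcal G$ has score at most $t+\epsilon|P|$ (resp. at least $t-\epsilon|P|$).*

*Proof.* Let $q=\lceil2QCL/\epsilon\rceil$. Call a nonnegative integer $q\times Q$ matrix *small* if its entries sum to at most $q$. There are at most $2^{q(Q+1)}$ small matrices. For each one, sort the $Q^q$ colorings of $[q]$ by score, and record two sets: the first $\lceil e^{-L}Q^q\rceil$ colorings and the last $\lceil e^{-L}Q^q\rceil$. The greedy hitting set algorithm finds, in time $e^{O(L)}$, a family $\mathcal G_0$ of $O(Le^L)$ colorings that meets every recorded set.

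Take a family of $O(N^2)$ maps $f:\Sigma\to[q]$ in which any two symbols collide with probability at most $1/q$ (Carter and Wegman 1979). Let $\mathcal G$ consist of all $g_0\circ f$ with $g_0\in\mathcal G_0$, together with the constant colorings.

Given $P\ne0$, by averaging there is an $f$ for which the nonzero rows that collide with other nonzero rows have total weight at most $CL|P|/q\le\epsilon|P|/2$. Set those rows to zero, and round the other entries down to multiples of $|P|/q$. The resulting pattern $P'$ satisfies
$$P(g)-\epsilon|P|\le P'(g)\le P(g)\quad\text{for all }g.$$
Since $f$ is injective on the nonzero rows of $P'$, it carries $P'$ to a multiple of a small matrix, with the same score distribution.

If $\Pr[P(g)\le t]\ge e^{-L}$, the same holds for $P'$. So some $g=g_0\circ f$ has $P'(g)\le t$, and hence $P(g)\le t+\epsilon|P|$. If $\Pr[P(g)\ge t]\ge e^{-L}$, then $\Pr[P'(g)\ge t-\epsilon|P|]\ge e^{-L}$. So some $g=g_0\circ f$ has $P(g)\ge P'(g)\ge t-\epsilon|P|$. ∎

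The next lemma says that weights cannot improve the exponent of a binomial tail.

**Lemma 3.** *Fix $D\ge2$. Let $a_1,\dots,a_s\ge0$ have sum $a$, and let $B_1,\dots,B_s$ be independent Bernoulli variables with mean $1/D$. For $t\in(0,D]$, each of the events $\sum a_iB_i\le ta/D$ and $\sum a_iB_i\ge ta/D$ has probability at least*
$$\exp\Big(-\frac sD\Big[h(t)+\frac{(1-t)^2}{D-1}\Big]-o(s)\Big),$$
*where the $o(s)$ term depends only on $s$ and $D$.*

*Proof.* The $s$ cyclic shifts of a $j$-subset of $[s]$ have average weight $ja/s$. Hence, conditioned on $\sum B_i=j$, the weighted sum is at most $ja/s$ with probability at least $1/s$. The same holds for "at least $ja/s$". Take $j=\lfloor ts/D\rfloor$ or $j=\lceil ts/D\rceil$, respectively, and use the standard bound
$$\Pr\big[\textstyle\sum B_i=j\big]\ge e^{-s\,\mathrm{KL}(j/s\,\|\,1/D)}/(s+1).$$
The binary divergence $\mathrm{KL}(\cdot\|1/D)$ is uniformly continuous on $[0,1]$. By $\ln y\le y-1$,
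$$D\cdot\mathrm{KL}(t/D\,\|\,1/D)=t\ln t+(D-t)\ln\frac{D-t}{D-1}\le h(t)+\frac{(1-t)^2}{D-1}.\qquad∎$$

### Proof of Theorem 1

**Constants.** Choose $\theta'>0$ on the same side of 1 as $\theta$ and slightly farther from it, a small $\gamma>0$, and a large integer $\Lambda$, so that
$$\frac{(1-\delta)(1+6/\Lambda)(1+\gamma)^2}{h(\theta)}<\frac1{h(\theta')}.\tag{1}$$
Let $F(\omega)=1/h(\theta'/\omega)$. With $y=\omega/\theta'$ and $\psi=y-1-\ln y$, we have $F=y/\psi$ and
$$\frac{dF}{dy}=-\frac{\ln y}{\psi^2},\qquad\frac{d^2F}{dy^2}=\frac{\psi+2h(y)}{y\psi^3}>0\qquad(y\ne1).$$
Thus $F$ is strictly convex on each side of $\theta'$. It increases from $F(0+)=0$ on $(0,\theta')$ and decreases on $(\theta',\infty)$.

Let $T$ be the tangent to $F$ at $\omega=1$. Put $I=[\theta,\infty)$ for gains and $I=[0,\theta]$ for losses, and let $J=\{\omega\in I:T(\omega)\ge0\}$. For gains, $T$ has negative slope. For losses, it has positive slope and $T(0)<0$. In both cases $J$ is a compact interval that avoids $0$ and $\theta'$, with $T\le F$ on $J$ and $T\le T(\theta)$ on $I$.

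By compactness we can choose $D\ge2$ such that every $t=\theta'/\omega$ with $\omega\in J$ satisfies $t\le D$ and $(1-t)^2/(D-1)\le\gamma h(t)$. Put $C=D\,T(\theta)$, and choose $\epsilon>0$ with $\epsilon D\max J<|\theta-\theta'|$.

**The game.** Apply Lemma 1, and apply Lemma 2 with $Q=D$ and $L=\lceil\Lambda\ln N\rceil$. Put $k=k_0$. The rows are the moves, and the columns are the pairs $(\tau,g)$ with $g\in\mathcal G$. An entry is 1 if the move is incident to $\tau$ and $g$ sends its symbol to its class. All other entries are 0. The construction takes polynomial time, and
$$\ln m\le L+6\ln N\le(1+6/\Lambda)L.\tag{2}$$

Given a strategy $x$ with support $S$, let $P_\tau(\sigma,d)$ be $k$ times the total probability of the incident moves with symbol $\sigma$ and class $d$. Column $(\tau,g)$ pays $P_\tau(g)/k$. Define $\omega(\tau)=|P_\tau|/D$ and $\nu(\tau)=s(\tau)/(DL)$. Then
$$\mathbb E\,\omega=1,\qquad\mathbb E\,\nu=|S|/(kL).$$
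The constant colorings have average score $\omega(\tau)$. In particular, no strategy guarantees a value better than $1/k$.

**YES instances.** Play the moves of Lemma 1(a) uniformly. Every column has entry 1 on exactly one of them. Hence $v_k^*=v_n^*=1/k$.

**NO instances.** Suppose $x$ guarantees $\theta/k$. The constant colorings show that $\omega(\tau)\in I$ for every test. Call $\tau$ *deficient* if $(1+\gamma)^2\nu<T(\omega)$. A deficient test has $\omega\in J$ and $s(\tau)\le CL$.

We claim that no deficient test is clean. If it were, each row of $P_\tau$ would have at most one nonzero entry. The score of a random coloring would then be a sum as in Lemma 3, with at most $s(\tau)$ terms. Take $t=\theta'/\omega$, so that $t|P_\tau|/D=\theta'$ and $(1+\gamma)^2\nu<1/h(t)$. Each of the events "score at most $\theta'$" and "score at least $\theta'$" has probability at least
$$\exp\big(-(1+\gamma)\nu h(t)L-o(L)\big)\ge\exp\big(-L/(1+\gamma)-o(L)\big)\ge e^{-L}.$$
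By Lemma 2 and the choice of $\epsilon$, some $g\in\mathcal G$ has score below $\theta$ in the gain case, or above $\theta$ in the loss case. This contradicts the guarantee.

By Lemma 1(b), deficient tests therefore have probability at most $D^3(CL)^2\eta=o(1)$. Since $T$ is affine and bounded above on $I$,
$$(1+\gamma)^2\frac{|S|}{kL}\ge\mathbb E\,T(\omega)-o(1)=\frac1{h(\theta')}-o(1).$$
Together with (1) and (2), this gives $|S|>(1-\delta)k\ln m/h(\theta)$. ∎

### Proof of Theorem 2

**Constants.** Let $a=(1-\delta/2)/(1-\sqrt\theta)^2$, and choose $\theta'\in(0,\theta)$ with $a(1-\sqrt{\theta'})^2<1$. Choose an integer $D$ so large that, with $\kappa=D/(D-1)$,
$$\kappa a(\kappa-\sqrt{\theta'})^2<1,\qquad\kappa^2\theta'+\frac1D<\frac{\theta D}{D+1},\qquad(1-\delta)\Big(1+\frac1D\Big)\Big(1+\frac6D\Big)\le1-\frac\delta2.\tag{3}$$
Apply Lemma 1. Apply Lemma 2 with color set $[D]\times[D]$, $C=3(a+1)D^5$, $\epsilon=1/(CD)$ and $L=\lceil D\ln N\rceil$.

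**The game.** Each move has one *weak* row and $D$ *strong* rows, numbered by $\ell\in[D]$. The columns are the tuples $(\tau,g,\ell,r)$ with $g\in\mathcal G$, $\ell\in[D]$ and $r\in\{0,\dots,D\}$. In such a column, consider an incident move of class $d$ whose symbol receives a color of the form $(d,b)$.

- If $b\le r$, its strong row number $\ell$ has entry $M=D^2$.
- If $b>r$, its weak row has entry 1.

All other entries are 0. Put $k=(D+1)k_0$ and $v_0=D/k$. As in (2), $\ln m\le(1+6/D)L$.

**YES instances.** For each move of Lemma 1(a), give probability $v_0$ to its weak row and $v_0/D^2$ to each of its strong rows. These $k$ probabilities sum to 1, and every column pays exactly $v_0$.

**NO instances.** Let $x$ be $K$-uniform, with $K$ as in the theorem. By (3), $K\le aDk_0L$. Let $\xi$ be the total probability of the strong rows. Fix a number $\ell$ whose strong rows have total probability at most $\xi/D$, and call those of them in the support *selected*. There are at most $\xi K/D$ selected rows. This is the only use of uniformity beyond the bound on the support.

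For a test $\tau$, let $\nu$ be the number of incident selected rows divided by $DL$. Let $\omega$ be $k_0/D$ times the total probability of the incident weak rows. Then $\mathbb E\nu\le a\xi$ and $\mathbb E\omega=1-\xi$, so
$$\mathbb E[\nu/a+\omega]\le1.\tag{4}$$

Let $S$ be the set of moves that have a row in the support, so that $\mathbb E\,s(\tau)\le DK/k_0\le aD^2L$. Let $P_{\tau,r}$ be the pattern whose entry at a symbol and a color is $k_0$ times the expected payoff contributed by moves with that symbol when it receives that color. Column $(\tau,g,\ell,r)$ then pays $P_{\tau,r}(g)/k_0$. For every $r$, the sum $|P_{\tau,r}|$ is at most $D^3k_0$ times the total probability of the incident rows. Hence $\mathbb E\max_r|P_{\tau,r}|\le D^4$.

By Markov's inequality and Lemma 1(b), with probability at least $1-1/D$ a test is clean and has $s(\tau)\le CL$ and $\max_r|P_{\tau,r}|\le C$. By (4), one such test also satisfies $\nu/a+\omega\le\kappa$. Fix this test.

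Choose the least $r$ such that $f=r/D$ satisfies $(1-f)\omega\le\theta'$. If $f>0$, minimality gives $f<1+1/D-\theta'/\omega\le\kappa-\theta'/\omega$. Since $\omega+\theta'/\omega\ge2\sqrt{\theta'}$,
$$f\nu\le a\,(\kappa-\theta'/\omega)(\kappa-\omega)\le a(\kappa-\sqrt{\theta'})^2.\tag{5}$$
The final bound also holds if $f=0$.

Color the symbols at random. Since the test is clean, each symbol of an incident selected row makes a selected row pay with probability $f/D$, independently of the other symbols. So no selected row pays with probability at least
$$(1-f/D)^{\nu DL}\ge e^{-\kappa f\nu L}.$$
Conditioned on this event, each incident weak row pays with probability at most $\frac{(1-f)/D}{1-f/D}\le\kappa(1-f)/D$. The conditional expected score is therefore at most $\kappa(1-f)\omega\le\kappa\theta'$. By Markov's inequality, the score is at most $\kappa^2\theta'$ with conditional probability at least $1-1/\kappa=1/D$.

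By (3) and (5), $e^{-\kappa f\nu L}/D\ge e^{-L}$ for large $L$. Lemma 2 now gives a coloring in $\mathcal G$ with score at most $\kappa^2\theta'+1/D<k_0\theta v_0$. Hence $x$ does not guarantee $\theta v_0$. ∎

### Proof of Theorem 3

**The relaxation.** Suppose $v_k^*>0$, and let $x$ be an optimal $k$-sparse strategy. Set $w=x/v_k^*$ and $y_{ij}=\min(1,A_{ij}w_i)$. Take any $z\ge0$ of sum $k$ that is at least 1 on the support of $x$. This is feasible in (R), so $W\le1/v_k^*$ for gains and $W\ge1/v_k^*$ for losses.

If (R) is infeasible in a gain game, then $v_k^*=0$ and any pure strategy will do. If a loss game has a zero row, we play that row. Otherwise $0<W<\infty$, and it suffices to guarantee $\theta/W$. In an optimal solution, $z_i=0$ implies $w_i=0$ and $y_{ij}=0$, so we omit such $i$ from the sums below.

**The greedy step.** Let $r=h(\theta)$ in settings (i) and (iii), and $r=(1-\sqrt\theta)^2$ in setting (ii). We will exhibit a distribution $p$ on actions such that, for every column $j$,
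$$\sum_ip_i\big(e^{\lambda c_iA_{ij}}-1\big)-\frac{\lambda\theta}W\sum_ip_ic_i\le-\frac rk.\tag{6}$$
Let $q\in\Delta^m$ be proportional to the current summands in $\Phi$. Increasing $X_i$ by $c_i$ changes $\Phi$ by
$$\ln\sum_jq_je^{\lambda c_iA_{ij}}-\frac{\lambda\theta c_i}W\le\sum_jq_j\big(e^{\lambda c_iA_{ij}}-1\big)-\frac{\lambda\theta c_i}W.$$
By (6), some $i$ lowers $\Phi$ by at least $r/k$. After $K$ rounds, $\Phi\le\ln m-\ln(m+1)<0$. Thus $X\ne0$ and every exponent in $\Phi$ is negative. Since $\lambda<0$ for gains and $\lambda>0$ for losses, $X/\|X\|_1$ guarantees $\theta/W$.

It suffices to choose each step within $\ln(1+1/m)/(2K)$ of the best, so polynomially many bits of precision are enough. It remains to prove (6).

**Setting (i).** Take $p_i=z_i/k$, so that $\sum p_ic_i=W/k$. For both gains and losses, $\lambda c_iA_{ij}\le(y_{ij}/z_i)\ln\theta$. Since $\theta^t-1\le(\theta-1)t$ on $[0,1]$, the first sum in (6) is at most
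$$\frac{\theta-1}k\sum_iy_{ij}\le\frac{\theta-1}k.$$
The left side of (6) is therefore at most $(\theta-1-\theta\ln\theta)/k=-h(\theta)/k$.

**Setting (ii).** Put $\mu=-\lambda$, so that $W+\mu k=W/\sqrt\theta$. Take $p_i=(w_i+\mu z_i)/(W+\mu k)$. The constraints of (R) give $A_{ij}(w_i+\mu z_i)\ge y_{ij}(1+\mu A_{ij})$. Using $1-e^{-t}\ge t/(1+t)$, we obtain
$$\sum_ip_i\big(1-e^{-\mu A_{ij}}\big)\ge\frac{\mu\sum_iy_{ij}}{W+\mu k}\ge\frac{\mu\sqrt\theta}W.$$
The left side of (6) is at most $-(\mu/W)(\sqrt\theta-\theta)=-(1-\sqrt\theta)^2/k$.

**Setting (iii).** Let $\phi(t)=1/(e^{\lambda/t}-1)$, with $\phi(0)=0$. Its derivative is $\lambda^{-1}(b/\sinh b)^2$ with $b=\lambda/(2t)$, which increases in $t$. So $\phi$ is convex, and Jensen's inequality gives
$$Z:=\sum_iz_i\phi(w_i/z_i)\ge k\phi(W/k)=\frac k{\theta-1}.$$
Take $p_i=z_i\phi(w_i/z_i)/Z$. If $w_i>0$, then $A_{ij}\le(y_{ij}/z_i)(z_i/w_i)$. By convexity of the exponential,
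$$e^{\lambda A_{ij}}-1\le\frac{y_{ij}}{z_i\,\phi(w_i/z_i)}.$$
The first sum in (6) is thus at most $1/Z\le(\theta-1)/k$. The term subtracted from it is $\theta\ln\theta/k$, which proves (6). ∎

### Proof of Theorem 4

For the algorithm, apply Theorem 3 with $K=k$ and the least integer $\theta\ge2$ such that $h(\theta)\ge\ln(m+1)$. This integer is $(1+o(1))\ln m/\ln\ln m$.

For hardness, fix a small $\gamma>0$ and a large $\Lambda$. Put $c=\lceil\Lambda\ln N/\ln\ln N\rceil$ and $D=\lceil2c/\gamma\rceil$. Naor, Schulman and Srinivasan (1995) construct, in time $2^{O(c)}N^{O(1)}$, a family of $2^{O(c)}\log N$ maps $\Sigma\to[c]$ such that every set of at most $c$ symbols is mapped injectively by one of them. Let $\mathcal G$ list their compositions with all maps $[c]\to[D]$, with repetitions. It contains the constant colorings and extends every coloring of at most $c$ symbols.

Build the game of Theorem 1 with this $D$ and $\mathcal G$. YES instances again have $v_k^*=1/k$. Moreover,
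$$\ln N\le\ln m\le3\ln N+c\ln D+O(c)=(\Lambda+3+o(1))\ln N.$$
So the game has polynomial size, and $\ln m/\ln\ln m\le(1+4/\Lambda)c$.

In a NO instance, suppose a $k$-sparse $x$ has loss less than $(1-\gamma)c/k$. Let $S=\{i:kx_i\ge1-\gamma\}$. These moves have total probability at least $\gamma$. Form the patterns $P_\tau$ from the moves in $S$ alone, so that $\mathbb E|P_\tau|\ge\gamma D\ge2c$.

The constant colorings show that each site carries probability less than $(1-\gamma)c/k$. Hence $s(\tau)\le cD$ and $|P_\tau|\le cD$ for every test. By Lemma 1(b), tests that are not clean contribute at most $c^3D^6\eta=o(1)$ to $\mathbb E|P_\tau|$. So some clean test has $|P_\tau|\ge c$.

The nonzero entries of its pattern lie in distinct rows, and each is at least $1-\gamma$. Take $c$ of them, or all of them if there are fewer. Their sum is at least $(1-\gamma)c$, and some coloring in $\mathcal G$ scores them all. This is a contradiction.

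NO instances therefore have $v_k^*\ge(1-\gamma)c/k$. Choosing $(1-\gamma)/(1+4/\Lambda)>1-\delta$ completes the proof. ∎

### Proof of Theorem 5

**Part (a).** Some optimal strategy has support at most $m$, so it suffices to treat $k\le m$ with $v_k^*>0$. Fix a large integer $B$ and a number $\theta'\in(\theta,1)$ close to $\theta$. Put
$$q=1+1/B,\qquad\mu=\Big\lceil1+\frac{q\ln m}{B\,h(\theta')}\Big\rceil .$$
For $r=0,1,\dots,\lceil\log_qm\rceil+B$, solve (R) with $q^r$ in place of $k$. If it is infeasible, batch $r$ is empty. Otherwise let $W_r$ be its value, and form batch $r$ by the following sorted rounding, in the style of Shmoys and Tardos (1993).

Lay out the distribution $z_i/q^r$ on $[0,1]$ in increasing order of $c_i=w_i/z_i$. Cut $[0,1]$ into $\lceil\mu q^r\rceil$ equal intervals. Draw one action independently from each interval except the last, and give a drawn action $i$ the weight $c_i$.

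The batch has at most $\mu q^r$ actions. Each weight is at most the mean weight in the next interval, so the total weight is at most $\lceil\mu q^r\rceil W_r/q^r\le(\mu+1)W_r$. For each column $j$, the sum over the batch of the numbers $y_{ij}/z_i\in[0,1]$ has expectation at least $\mu-1$.

Consider $B$ consecutive feasible batches and a column $j$. By the Chernoff bound, their combined sum is below $\theta'B(\mu-1)$ with probability at most
$$e^{-h(\theta')B(\mu-1)}\le m^{-q}.$$
There are $O(m\log m)$ such events, so these bounds sum to $o(1)$. The method of pessimistic estimators (Raghavan 1988) finds draws that avoid all the events in deterministic polynomial time. List the batches in order, skip repeated actions, and append the unused ones.

Given $k$, let $r$ be least with $q^r\ge k$. Batches $r,\dots,r+B-1$ are feasible and have values at most $1/v_k^*$. Since $c_iA_{ij}\ge y_{ij}/z_i$, their normalized weights guarantee
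$$\theta'\,\frac{\mu-1}{\mu+1}\,v_k^*\ge\theta v_k^*$$
for large $m$. These batches lie in a prefix of length at most
$$\mu\sum_{t<r+B}q^t\le\mu Bq^{r+B}\le e\,q\,\mu Bk=(e\,q^2+o(1))\frac{k\ln m}{h(\theta')}.$$
Taking $B$ large and $\theta'$ close to $\theta$ proves (a).

**Part (b).** For every fixed $\alpha>0$, it is NP-hard to approximate Set Cover on $N$ elements within a factor $(1-\alpha)\ln N$ (Dinur and Steurer 2014, Corollary 1.5). Take an instance with optimum $k\le N$. Fix a large integer $B$, and put $M=\lceil2BN/\theta\rceil$.

The columns are $B!$ copies of the ground set, so $m=B!\,N$. For each *level* $b\in[B]$, split the copies into $b$ blocks of equal size. For each level $b$, each of its blocks, and each set of the instance, create a row. It pays $M^b$ on the elements of that set in the copies of that block, and 0 elsewhere. Then $v_{bk}^*\ge M^b/(bk)$, so $\theta v_{bk}^*>M^{b-1}$.

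Suppose we can compute an ordering as in (b). Let $b_t$ be the level of its $t$-th row, and put $T=\lceil\rho k\ln m\rceil$. Among the first $bT$ rows, those of level at least $b$ must cover every column. Those that meet any one copy therefore give a set cover. Let $k'$ be the size of the smallest cover found by trying all prefixes, levels and copies. Averaging over copies gives
$$k'\le\sum_{t\le bT,\ b_t\ge b}\frac1{b_t}\qquad\text{for every }b\in[B].$$
Multiply by $1/b$ and sum over $b$. With $H_B=\sum_{b\le B}1/b$, we get
$$k'H_B\le\sum_{t\le BT}\frac1{b_t}\sum_{b=\lceil t/T\rceil}^{b_t}\frac1b .$$
A term with $\lceil t/T\rceil=1$ is at most 1. A nonzero term with $\lceil t/T\rceil=a\ge2$ is at most
$$\frac1{b_t}\ln\frac{b_t}{a-1}\le\frac1{e(a-1)}.$$
Hence $k'H_B\le T(1+H_B/e)$, that is,
$$k'\le\Big(\frac\rho e+\frac\rho{H_B}+o(1)\Big)k\ln N.$$
For $\rho<e$ and $B$ large, the coefficient is bounded below 1, which implies P = NP. ∎
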